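# Average-Case Lower Bounds for Two-Layered Perceptrons under Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-layered perceptrons with unrestricted real weights and arbitrary locally integrable activation functions. Let the input be uniform on $[-1,1]^n$ or standard Gaussian, and let its label be the product of the signs of its coordinates. Two hidden layers of $n$ threshold units compute this label. We show that, for an absolute $c>0$ and large $n$, one hidden layer of $2^{cn}$ units cannot improve on the zero output by more than a fraction $2^{-cn}$, in any nonnegative convex loss of the margin. The proof is a general reduction from such networks to matrices of low rank. It also yields a union of $O(n)$ polyhedra that two-layered perceptrons classify exactly, but only with $2^{\Omega(n^{1/3})}$ hidden units.

We further treat units that depend on $k$ linear forms. A constant reduction of a convex loss needs $2^{\Omega(n/k)}/O(n)$ such units if they are binary. For the square loss on the cube and $k\le n/100$, it needs $2^{\Omega(n)}$ units even if they are arbitrary integrable functions. These bounds do not cover the probability of error, which is not a convex loss.

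## 1 Introduction

Mayoraz [May96] studied the class $\mathcal{LP}_2$ of regions of $\mathbb R^n$ classified exactly by a perceptron with one hidden layer of threshold units. A union of polyhedra always has a small perceptron with two hidden layers. He asked for lower bounds, superpolynomial in the description of a region of $\mathcal{LP}_2$, on the size of a single hidden layer.

His motivation was the cost of training. An algorithm can, however, evade a lower bound for exact classification by changing the activation function or by giving up on part of the input space. It usually minimizes the average of a convex loss, such as the hinge or logistic loss. We prove a lower bound that withstands both changes. For the parity of the orthants, under uniform or Gaussian inputs, a network of subexponential size does essentially no better than the output $0$ (Theorem 6). The weights are unrestricted, and each unit may have its own locally integrable activation.

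Two lines of earlier work are closest. On Boolean inputs, the classical exponential bounds restrict the weights of at least one layer [HMP+93, FKL+01, MB17]. We use the theorem of Forster [For02] that underlies the last two.

On real inputs, depth separations have mostly concerned squared error. Eldan and Shamir [ES16] allow all weights and use a heavy-tailed distribution. Daniely [Dan17] and Safran, Reichman and Valiant [SRV24] use bounded supports and exponentially bounded weights. The latter single out bounded support with unbounded weights as an open problem, and Theorems 6 and 10 give such a separation. Further squared-error results appear in [Saf26, BGO26, Prod26], and we claim no priority for squared error with ordinary units.

Bounds for squared error do not transfer to the hinge or logistic loss. The indicator of a ball is hard to approximate [SS17], yet it is the sign of a sum of $n$ univariate functions. The difficulty is that these losses do not penalize large outputs of the correct sign. The output can vary over arbitrarily many orders of magnitude, and almost parallel units can cancel to any precision. Theorem 4 handles both effects by showing that local averages of the output always resemble a matrix of low rank on a large rectangle of inputs.

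## 2 Formalization of the classification problems

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The notation $\operatorname{poly}(\cdot)$ hides only absolute constants.

**Definition 2.1** A *ridge sum with $m$ units* is a function
$$F(x)=\sum_{j=1}^m g_j(w_j^\top x),\qquad |w_j|=1, \tag{1}$$
where each $g_j:\mathbb R\to\mathbb R$ is Borel and locally integrable. It is *smooth* if every $g_j$ is $C^\infty$.

Biases, output weights and the output threshold are absorbed in the $g_j$. For a probability measure $\psi$, put $F^\psi(x)=\int F(x+z)\,d\psi(z)$. If $\psi$ has a smooth, compactly supported density, then $F^\psi$ is a smooth ridge sum with the same directions.

**Definition 2.2** A *unit of order $k$* is a function $g(Ax)$, where $g$ is Borel and $A$ is a $k\times n$ matrix with orthonormal rows. It is *binary* if its values lie in $\{0,1\}$.

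For example, a threshold unit of fan-in $k$ in a second hidden layer is a binary unit of order $k$.

**Definition 2.3** A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$. The *risk* of $F$ on a random input $x$ with label $y=\pm1$ is $\mathbb E\,\phi(yF(x))$.

The zero output has risk $\phi(0)$. Examples are the hinge loss $(1-t)_+$, the logistic loss $\log(1+e^{-t})$ and the square loss $(1-t)^2$.

**Definition 2.4** Let $U,V\subset B(0,1)$ be finite, let $M:U\times V\to\{\pm1\}$, and let $\delta>0$. In the *problem $(M,\delta)$*, the input is $x=u+v+z$ and the label is $y=M(u,v)$. Here $u,v,z$ are independent and uniform on $U$, $V$ and $[-\delta,\delta]^n$.

The *density* of $U'\subset U$ is $|U'|/|U|$. For a real matrix $M$ on $U\times V$, put
$$\kappa(M)=\|M\|/\sqrt{|U||V|},$$
where $\|M\|$ is the spectral norm. Restricting to a rectangle whose sides have density at least $\theta$ multiplies $\kappa$ by at most $1/\theta$. For vectors $\xi_u,\zeta_v$ of norm at most 1, the Cauchy–Schwarz inequality gives
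$$\big|\mathbb E\,M(u,v)\,\xi_u^\top\zeta_v\big|\le\kappa(M). \tag{2}$$

Forster's theorem [For02] concerns a finite family of at least $d$ vectors of $\mathbb R^d$, any $d$ of which are independent. It states that, after a suitable invertible linear map and normalization to unit length, the average of $\xi\xi^\top$ over the family is $I/d$.

Part (i) of the next lemma is due to [For02, FKL+01]. Part (ii) applies the theorem repeatedly, in the spirit of [DKT21]. The product $MN$ is taken entrywise.

**Lemma 1** *Let $N$ be a real matrix on $U\times V$ of rank at most $d$.*

*(i) If $|M|\ge1$ and $MN>0$ everywhere, then $\kappa(M)\ge1/d$.*

*(ii) If $M$ is a sign matrix, $0<\varepsilon\le\frac12$ and $\kappa(M)\le\varepsilon^4/(16d^3)$, then $\mathbb E(1-MN)_+\ge1-3\varepsilon$.*

**Proof:** Write $N(u,v)=\xi_u^\top\zeta_v$ in $\mathbb R^d$ and $\kappa=\kappa(M)$. By a small perturbation, it suffices to treat vectors $\xi_u$ in general position. For $U_0\subset U$ with $|U_0|\ge d$, Forster's theorem gives
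$$N(u,v)=a_ub_ve_{uv}\quad\text{on }U_0\times V,$$
where $a_u>0$, $b_v\ge0$, and $e_{uv}$ is an inner product of unit vectors. For each $v$, the average of $e_{uv}^2$ over $U_0$ is $1/d$, so the average of $|e_{uv}|$ is at least $1/d$.

For (i), we may assume $d\le|U|$ and take $U_0=U$. Then $\kappa\ge\mathbb E\,Me\ge\mathbb E|e|\ge1/d$.

For (ii), we may assume $\mathbb E(MN)_-\le1$. Put $H=16d^2/\varepsilon^3$, and let $U_0$ have density at least $\varepsilon$. Since $\kappa\ge|U|^{-1/2}$, we have $|U_0|\ge d$. Let $U_1$ consist of the $\lceil|U_0|/(2d)\rceil$ rows with smallest $a_u$, and let $a^*$ be the largest of these values. Put
$$U_2=\{u\in U_0:a_u\ge a^*\},\qquad V_2=\{v:a^*b_v>H\}.$$
Then $|N|\le H$ on $U_1\times(V\setminus V_2)$. On $U_2\times V_2$ we have $|e|\le Me+2(MN)_-/H$. Fewer than $|U_0|/(2d)$ rows of $U_0$ lie outside $U_2$, so (2) gives
$$\frac{\varepsilon}{2d}\cdot\frac{|V_2|}{|V|}\le\kappa+\frac2H\le\frac4H.$$

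Start with $U_0=U$ and repeatedly remove $U_1$, until the density falls below $\varepsilon$. This takes at most $2d/\varepsilon$ rounds, so the sets $V_2$ have total density at most $\varepsilon$. Hence $|N|\le H$ on a rectangle $R$ whose sides have density at least $1-\varepsilon$.

The matrix $1_RN$ has rank at most $d$, so its trace norm is at most $H\sqrt{d|U||V|}$. Thus $\mathbb E\,1_RMN\le\kappa H\sqrt d\le\varepsilon$, and $\mathbb E\,1_R(1-MN)\ge1-3\varepsilon$. ∎

## 3 From geometry to matrices

Put $\Delta_aG(x)=G(x+a)-G(x)$. An *$m$-th difference* is a number $\Delta_{a_1}\cdots\Delta_{a_m}G(x)$. Its *vertices* are the points $x+\sum_{i\in S}a_i$, and it *lies in* a set if all its vertices do.

A step orthogonal to $w_j$ annihilates the $j$-th unit. This is a classical tool for ridge functions [DS84, Pin15], as is the smoothing by repeated convolution used below. The next lemma needs no bound on the individual units.

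**Lemma 2** *Let $d,m,L\ge1$ and $0<r\le1$. There is a probability measure $\psi$ on $B(0,r)\subset\mathbb R^d$ with the following property.*

*Let $G$ be a smooth ridge sum with at most $m$ units. Let $A,A'$ be finite families of points, with $\operatorname{diam}A\le6$. Suppose that, for every $a'\in A'$, all $m$-th differences of $G$ lying in $\operatorname{conv}A+a'+B(0,r)$ have absolute value at most $\Gamma$. Then the matrix $G^\psi(a+a')$ is entrywise within $2^{-L}\Gamma$ of a matrix of rank $\operatorname{poly}(d,m,L,1/r)$.*

**Proof:** Choose an integer $D\ge m$ of polynomial size such that, with $\xi=r/(4dD)$,
$$m(6/\xi)^m2^{-D}\le2^{-L}.$$
Let $\psi$ be the law of a sum of $D$ independent uniform points of $[0,s]^d$, where $s=r/(D\sqrt d)$. Put $Q=\operatorname{conv}A$ and $\|H\|_*=\sup_Q\|\nabla^DH\|$, using the norm of a multilinear form.

Differentiate each of the $D$ averagings once. This expresses a partial derivative of order $D$ of $G^\psi$ as $s^{-D}$ times an average of $D$-th differences of $G$. Each of these is a signed sum of $2^{D-m}$ $m$-th differences. Hence
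$$\|G^\psi(\cdot+a')\|_*\le(2\sqrt d/s)^D\,\Gamma=(2\xi)^{-D}\Gamma. \tag{3}$$

Let $\mathcal R$ be the space of smooth ridge sums with the directions $w_1,\dots,w_m$ of $G$. For each $j$, choose a segment $\ell_j\subset Q$ with $w_j^\top\ell_j=w_j^\top Q$. Place at most $6/\xi+1$ nodes on it, so that each of its points is within $\xi$ of a node.

For $H\in\mathcal R$, let $J(H)$ list all derivatives of order less than $D$ at all nodes. At one node, these are linear functions of $mD$ derivatives of univariate functions. So $J$ has rank at most $m^2D(6/\xi+1)$.

Suppose $J(H)=0$. Taylor's formula gives $\|\nabla^lH\|\le\xi^{D-l}\|H\|_*$ on the segments, for $l\le D$. Put
$$s_k=\sup\{|\partial_{a_{k+1}}\cdots\partial_{a_m}H(x)|:\ x\in Q,\ a_i\perp w_i,\ |a_i|\le1\}.$$
Then $s_0=0$. Each point of $Q$ can be joined to $\ell_k$ inside $Q$ by a segment orthogonal to $w_k$. Therefore
$$s_k\le6s_{k-1}+\xi^{D-m+k}\|H\|_*.$$
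It follows that $\sup_Q|H|=s_m\le\theta\|H\|_*$, where $\theta=m(6/\xi)^m\xi^D$.

For $a\in A$, the Hahn–Banach theorem extends $H\mapsto H(a)$ from $\ker J$ to a functional $e_a$ on $\mathcal R$ with $|e_a(H)|\le\theta\|H\|_*$. The functional $H\mapsto H(a)-e_a(H)$ factors through $J$. Its values on the functions $G^\psi(\cdot+a')$ therefore form a matrix of rank at most $\operatorname{rank}J$. By (3), the error is at most $2^{-L}\Gamma$. ∎

Differences cannot be bounded in advance. Instead, we construct domains in which a large difference can be moved close to many inputs.

Fix directions $w_1,\dots,w_m$ and numbers $\delta,\varepsilon\in(0,\frac12]$. Put
$$\sigma=\frac{\delta}{16\sqrt n},\qquad \eta=\frac{\sigma}{16m},\qquad \tau=\frac{\varepsilon\sigma}{384m},\qquad r=\frac{\tau\sigma^3}{2m}. \tag{4}$$
Join $i$ and $j$ when $\min(|w_i-w_j|,|w_i+w_j|)<\eta$, and call the connected components *clusters*. After changing signs along a spanning tree, we have $|w_i-w_j|\le m\eta$ within each cluster.

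Let $U\subset B(0,1)$ be finite. For each cluster $\alpha$, fix $j_0\in\alpha$ and partition $U$ into *pieces* according to $\lfloor8w_{j_0}^\top u/\sigma\rfloor$. There are at most $32/\sigma$ pieces for each cluster. If $u,u'$ lie in the same piece, then
$$|w_j^\top(u-u')|\le\sigma/8+2m\eta=\sigma/4\qquad(j\in\alpha). \tag{5}$$
In a pair $(j,P)$, the set $P$ is always a piece for the cluster of $j$.

**Lemma 3** *There are a set $U^*\subset U$ of density at least $1-\varepsilon$ and compact intervals $I_{j,P}$, defined for the pieces $P$ that meet $U^*$, such that the convex sets*
$$K_u=\{y\in B(u,\delta/2):\ w_j^\top y\in I_{j,P}\text{ whenever }u\in P\}\qquad(u\in U^*)$$
*have the following properties.*

*(i) $B(u,\sigma/2)\subset K_u$.*

*(ii) Let $Z$ be compact, with $\operatorname{diam}Z\le r$ and $w_j^\top Z\subset I_{j,P}$. Then there is $U'\subset P\cap U^*$, of density at least $\tau\sigma$ in $U$, such that every $u\in U'$ has a vector $p_u\perp w_j$ with $Z+p_u\subset K_u$.*

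**Proof:** A *wall* is a triple $f=(j,P,\pm)$, with normal $w_f=\pm w_j$. It is a wall *of* $u$ if $u\in P$. There are at most $64m/\sigma$ walls, and each $u$ has $2m$ of them.

Put $c_f=\min_{u\in P}w_f^\top u$. For heights $t_f\in[c_f,c_f+1]$, define
$$K_u^\circ=\{y\in B(u,\delta/4):\ w_f^\top y\le t_f\text{ for all walls }f\text{ of }u\}.$$
Let $\gamma_u$ be the Gaussian measure with mean $u$ and covariance $\sigma^2I$. Choose the heights to maximize the continuous function
$$\mathbb E_u\big(\gamma_u(K_u^\circ)-\tfrac34\big)_+-\tau\sum_f(t_f-c_f). \tag{6}$$
Set $U^*=\{u:\gamma_u(K_u^\circ)>\frac34\}$ and $I_{j,P}=[-t_{(j,P,-)},\,t_{(j,P,+)}]$.

By Markov's inequality, $\theta=\gamma_u(B(u,\delta/4))-\frac34$ is at least $\frac3{16}$. With all heights maximal, each $K_u^\circ$ is the whole ball, and (6) is at least $\theta-\varepsilon/6$. At the optimum, (6) is at most $\theta$ times the density of $U^*$. This density is therefore at least $1-\varepsilon$.

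For $u\in U^*$, the half-space of each wall of $u$ has $\gamma_u$-measure above $\frac34$. Hence
$$t_f\ge w_f^\top u+\sigma/2, \tag{7}$$
which proves (i).

For (ii), fix $u_0\in P$. Choose the sign of $f=(j,P,\pm)$ so that a point $z^*\in Z$ maximizing $w_f^\top z$ satisfies $w_f^\top z^*\ge w_f^\top u_0$. By (7), the height $t_f$ can be lowered by any $s\in(0,\sigma/2]$. Put $S_s=\{y:t_f-s<w_f^\top y\le t_f\}$. Optimality in (6) gives
$$\mathbb E_u\big[1_{P\cap U^*}(u)\,\gamma_u(K_u^\circ\cap S_s)\big]\ge\tau s. \tag{8}$$

For $u\in P\cap U^*$, call $y\in K_u^\circ\cap S_s$ *good* if
$$t_{f'}-w_{f'}^\top y\ge r\,|w_{f'}-w_f|\quad\text{for all walls }f'\text{ of }u. \tag{9}$$
We bound the measure of the points where a given $f'$ violates (9).

- If $w_{f'}=w_f$, there are no such points.
- If $|w_{f'}+w_f|\le\sigma$, there are none either. Indeed $w_f^\top(y-u)\ge0$, so $w_{f'}^\top(y-u)\le\sigma/4$. By (7), the left side of (9) is then at least $\sigma/4\ge2r$.
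- Otherwise, the sine of the angle between the normals is $|w_{f'}-w_f|\,|w_{f'}+w_f|/2$. The violating points project, in the plane of these normals, into a parallelogram of area at most $2sr/\sigma$. Their measure is at most $sr/(\pi\sigma^3)$.

The points that are not good thus have measure at most $msr/\sigma^3=\tau s/2$. Also $\gamma_u(S_s)\le s/(2\sigma)$. By (8), the elements $u$ having a good point have density at least $\tau\sigma$.

Let $s\to0$ along a sequence on which this finite set $U'$ is constant. By compactness, each $u\in U'$ has a point $y_u\in B(u,\delta/4)$ satisfying (9), with $w_f^\top y_u=t_f$.

For $z\in Z$,
$$w_{f'}^\top(z-z^*)\le(w_{f'}-w_f)^\top(z-z^*)\le r\,|w_{f'}-w_f|.$$
Hence $Z-z^*+y_u\subset K_u$. By (i), also $Z-z^*+u-\frac\sigma4w_f\subset K_u$. By convexity, $Z$ can be translated into $K_u$ with $z^*$ at any $w_f$-height in $[w_f^\top u-\sigma/4,\ t_f]$. By (5) and the choice of sign, this interval contains the original height of $z^*$. The corresponding translation is orthogonal to $w_j$. ∎

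**Theorem 4** *Let $F$ be a smooth ridge sum with $m$ units, let $U,V\subset B(0,1)$ be finite, and let $\delta,\varepsilon\in(0,\frac12]$ and $T\ge1$. For some $\rho=\operatorname{poly}(m,n,T,1/\delta,1/\varepsilon)$, there are a rectangle $U'\times V'$ and a matrix $N$ on it, of rank at most $\rho$, satisfying one of the following.*

*(a) Both sides have density at least $1-\varepsilon$. For some probability measure $\psi$ on $B(0,\delta)$, every entry satisfies*
$$|N(u,v)-F^\psi(u+v)|\le2^{-T}.$$

*(b) Both sides have density at least $1/\rho$. There are $\lambda\ge2^T$ and probability measures $\nu_{uv}$ on $B(u+v,\delta)$ such that every entry satisfies*
$$\int|F|\,d\nu_{uv}\ge\lambda,\qquad\Big|N(u,v)-\int F\,d\nu_{uv}\Big|\le\lambda/4.$$

**Proof:** Apply Lemma 3 to $U$ and to $V$. Let $G_\alpha$ be the sum of the units in cluster $\alpha$. A *block* is a triple $b=(\alpha,P,Q)$, where $P$ and $Q$ are pieces for $\alpha$ that meet $U^*$ and $V^*$ respectively. There are at most $m(32/\sigma)^2$ blocks. Each pair in $U^*\times V^*$ belongs to exactly one block for each cluster.

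Define the compact convex set
$$\Omega_b=\{x\in B(0,3):\ w_j^\top x\in I_{j,P}+I_{j,Q}\text{ for all }j\in\alpha\}.$$
For $u\in P\cap U^*$ and $v\in Q\cap V^*$,
$$K_u+K_v\subset\Omega_b\cap B(u+v,\delta). \tag{10}$$

For $0\le k\le m$, let $\Phi_k(b)$ be the largest absolute value of an $m$-th difference of $G_\alpha$ that lies in $\Omega_b$ and whose steps satisfy
$$a_i\perp w_i\quad\text{for all }i\in\alpha\text{ with }i>k.$$
Then $\Phi_0(b)=0$, and $\Phi_k(b)=\Phi_{k-1}(b)$ when $k\notin\alpha$.

Put $q=\lceil72m/(\eta r)\rceil$ and $\Lambda=2(m+2)q^m$. Choose $b=(\alpha,P,Q)$ and $k\ge1$ to maximize $\Lambda^{-k}\Phi_k(b)$, and write $\Phi=\Phi_k(b)$. Then
$$\Phi_{k-1}(b)\le\Phi/\Lambda,\qquad\Phi_m(b')\le\Lambda^m\Phi\quad\text{for every block }b'. \tag{11}$$
Put $\lambda=\Phi/(2^{m+1}q^m)$. Since $\log\Lambda$ is polynomially bounded, we can choose $L$ of polynomial size with
$$m\,2^{-L}\Lambda^m\Phi\le2^{-2T}\lambda. \tag{12}$$

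*Case $\lambda<2^T$.* For each block $(\beta,P',Q')$, apply Lemma 2 to $G_\beta$, with families $P'\cap U^*$ and $Q'\cap V^*$ and radius $\sigma/2$. Its hypothesis holds with $\Gamma=\Lambda^m\Phi$, by Lemma 3(i), (10), (11) and convexity. The measure $\psi$ is the same for all blocks.

Extend the resulting matrices by zero and add them. By (12), the total error is at most $2^{-T}$. This gives (a) on $U^*\times V^*$.

*Case $\lambda\ge2^T$.* By (11), $k\in\alpha$. Take a difference attaining $\Phi$ and cut each step into $q$ equal parts. This writes it as a sum of $q^m$ differences lying in $\Omega_b$. One of them satisfies
$$|\Delta_{a_1}\cdots\Delta_{a_m}G_\alpha(x)|\ge\Phi/q^m,\qquad|a_i|\le6/q. \tag{13}$$

For $l\notin\alpha$, the sine of the angle between $w_l$ and $w_k$ is at least $\eta/2$. Choose $c_l\perp w_k$ with $|c_l|\le2|a_l|/\eta$ such that $a_l'=a_l+c_l$ is orthogonal to $w_l$. For $l\in\alpha$, put $c_l=0$ and $a_l'=a_l$.

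Let $D_0=B(0,r/4)\cap w_k^\perp$ and
$$Z=\Big\{x+\sum_{i\in S}a_i+\sum_{l\in S'}c_l:\ S,S'\subset\{1,\dots,m\}\Big\}+D_0.$$
Its diameter is at most $36m/(q\eta)+r/2\le r$. Its $w_k$-heights are those of the vertices in (13), so they lie in $I_{k,P}+I_{k,Q}$. The interval $I_{k,P}$ has length at least $\sigma\ge r$. Hence some $t\in I_{k,Q}$ satisfies $w_k^\top Z-t\subset I_{k,P}$.

Apply Lemma 3(ii) to $Z-tw_k$ for $U$, and to $\{tw_k\}$ for $V$. We obtain sets $U'\subset P\cap U^*$ and $V'\subset Q\cap V^*$ of density at least $\tau\sigma$, and vectors $p_u,p_v'\perp w_k$, with
$$Z+p_u+p_v'\subset K_u+K_v\qquad(u\in U',\ v\in V'). \tag{14}$$

Let $p=p_u+p_v'+z$ with $z\in D_0$. We first move the difference (13) from $x$ to $x+p$, and then replace the steps $a_l$ by $a_l'$ one at a time. By (10) and (14), all vertices involved lie in $\Omega_b$.

- The move changes the value by $H(x+a_k)-H(x)$, where $H=\Delta_p\prod_{i\ne k}\Delta_{a_i}G_\alpha$. Regard $p\perp w_k$ as the $k$-th step. Each of the two terms is then at most $\Phi_{k-1}(b)$ in absolute value.
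- Replacing $a_l$, for $l\notin\alpha$, changes the value by one $m$-th difference with $c_l$ in place of $a_l$. Put $c_l\perp w_k$ in position $k$, and put $a_k$ in the unconstrained position $l$. This change is also at most $\Phi_{k-1}(b)$.

By (11), the total change is at most $(m+2)\Phi/\Lambda=\Phi/(2q^m)$. The new steps annihilate every unit outside $\alpha$. Therefore
$$|\Delta_{a_1'}\cdots\Delta_{a_m'}F(x+p)|\ge\Phi/(2q^m).$$
Writing $x_S=x+\sum_{i\in S}a_i'$, we conclude that
$$2^{-m}\sum_S|F(x_S+p_u+p_v'+z)|\ge\lambda\qquad(z\in D_0). \tag{15}$$

For each cluster $\beta$, the function $\tilde G_\beta(y)=2^{-m}\sum_SG_\beta(x_S+y)$ is a smooth ridge sum on $w_k^\perp$ with at most $m$ units. For each block $(\beta,P',Q')$ meeting $U'\times V'$, apply Lemma 2 to $\tilde G_\beta$, with radius $r/4$ and families
$$(p_u)_{u\in P'\cap U'},\qquad(p_v')_{v\in Q'\cap V'}.$$
The hypotheses hold with $\Gamma=\Lambda^m\Phi$, by (10), (11), (14) and convexity.

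Let $N$ be the sum of the resulting matrices, extended by zero. Let $\nu_{uv}$ be the law of $x_S+p_u+p_v'+z$, where $S$ is uniform and $z$ has law $\psi$. Then (12) and (15) give (b). ∎

## 4 Lower bounds

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $\delta,\varepsilon\in(0,\frac12]$. On the problem $(M,\delta)$, the risk of $F$ is at least $(1-\varepsilon)\phi(0)$ for every loss $\phi$, in each of these cases:*

*(i) $F$ is a ridge sum with $m$ units, and $1/\kappa(M)\ge\big(mn\log_2(2|U||V|)/(\delta\varepsilon)\big)^C$;*

*(ii) $F$ is a real linear combination of $m$ binary units of order $k$, and $1/\kappa(M)\ge\big(mn/(\delta\varepsilon)\big)^{Ck}$.*

**Proof:** Assume $\phi(0)>0$. A supporting line at $0$ gives $\phi(t)\ge\phi(0)(1-at)_+$ for some real $a$. Both classes are closed under scalar multiplication, so it suffices to treat the hinge loss. We prove the bound $1-7\varepsilon$, which suffices after increasing $C$.

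Let $\ell$ be the hinge risk, and assume $\ell\le1$. Its conditional value $\ell(u,v)$ given $u,v$ is at most $|U||V|$.

Put $\delta'=\varepsilon\delta/(4n)$. Let $\psi_0$ be the uniform law on $[-\delta+2\delta',\delta-2\delta']^n$, convolved with a smooth probability density supported in $B(0,\delta')$. Put $F_0=F^{\psi_0}$. Any translate of $\psi_0$ by a vector of length at most $\delta'$ is dominated by $1+\varepsilon$ times the uniform law on $[-\delta,\delta]^n$. Jensen's inequality gives
$$\big(1-M(u,v)F_0(u+v+z)\big)_+\le(1+\varepsilon)\,\ell(u,v)\le2|U||V|\qquad(|z|\le\delta'). \tag{16}$$

For (i), apply Theorem 4 to $F_0$ with parameters $\delta'$, $\varepsilon$ and $2^T=8|U||V|/\varepsilon$. In alternative (b), the identity $MF_0=|F_0|-2(MF_0)_-$ and (16) give
$$MN\ge\lambda-4|U||V|-\lambda/4>0.$$
Lemma 1(i) then implies $\kappa(M)\ge\rho^{-2}$, which is false for $C$ large.

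So (a) holds. Averaging (16) over $\psi$ gives $(1-MN)_+\le(1+\varepsilon)\ell(u,v)+\varepsilon$ on $U'\times V'$. For $C$ large, Lemma 1(ii) applies to this rectangle. It gives
$$(1+\varepsilon)\ell+\varepsilon\ge1-5\varepsilon,$$
and hence $\ell\ge1-7\varepsilon$.

For (ii), write $F=\sum_jt_jh_j$. The hinge risk is nonnegative, and it is affine in $t$ on each cell of the arrangement of hyperplanes $b^\top t=\pm1$, where $b\in\{0,1\}^m\setminus\{0\}$. These cells contain no line, so the minimum is attained at a vertex. By Cramer's rule, we may therefore assume $|t_j|\le m!$.

Take $D=\lceil\log_2(m\cdot m!/\varepsilon)\rceil$. Define $\psi$ and $\xi$ as in the proof of Lemma 2, with this $D$, dimension $n$ and radius $\delta'$. The calculation of (3) shows that each smoothed unit $(h_j^{\psi_0})^\psi$ has the form $G(Ax)$, with $\|\nabla^DG\|\le(2\xi)^{-D}$ everywhere.

Group the rows $u$ according to the position of $Au$ in a grid of cubes of diameter $\xi$. Within a group, expand $G(Au+Av)$ in the variable $Au$ to degree $D-1$. This gives a matrix of rank at most $D^k$, with error at most $2^{-D}$. Summing over groups and units proves (a) on all of $U\times V$, with error $\varepsilon$ and rank $\operatorname{poly}(m,n,1/\delta,1/\varepsilon)^k$. The proof ends as before. ∎

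The *parity of the orthants* is $\chi(x)=\prod_i\operatorname{sign}x_i$.

**Theorem 6** *There is an absolute $c>0$ with the following property. Let $x$ be uniform on $[-1,1]^n$ or standard Gaussian, and let $0<\varepsilon\le\frac12$. Then*
$$\mathbb E\,\phi(\chi(x)F(x))\ge(1-\varepsilon)\,\phi(0)$$
*for every loss $\phi$, in each of these cases:*

*(i) $F$ is a ridge sum with $m$ units, and $mn/\varepsilon\le2^{cn}$;*

*(ii) $F$ is a linear combination of $m$ binary units of order $k$, and $mn/\varepsilon\le2^{cn/k}$.*

**Proof:** A Gaussian variable is a mixture of uniform variables on symmetric intervals. Positive rescaling of the coordinates preserves $\chi$ and both classes of networks. After conditioning on the intervals, we may thus take $x$ uniform on $[-6\delta,6\delta]^n$, with $\delta=1/(4\sqrt n)$.

This is the problem $(M,\delta)$ with $U=\{-4\delta,0,4\delta\}^n$, $V=\{-\delta,\delta\}^n$ and
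$$M=\begin{pmatrix}-1&-1\\-1&1\\1&1\end{pmatrix}^{\otimes n}.$$
The small matrix has spectral norm 2, so $\kappa(M)=(2/3)^{n/2}$. Apply Theorem 5. ∎

Theorem 5 also applies to almost Boolean inputs, with exponentially small noise.

**Corollary 7** *Let $n$ be even and $\delta,\varepsilon\in(0,\frac12]$. Choose $(u,v)$ uniformly in $\{0,1\}^{n/2}\times\{0,1\}^{n/2}$, give it the label $(-1)^{u^\top v}$, and add noise uniform on $[-\delta,\delta]^n$. For an absolute $c>0$, if $mn/(\delta\varepsilon)\le2^{cn}$, then every ridge sum with $m$ units has risk at least $(1-\varepsilon)\phi(0)$, for every loss.*

**Proof:** Write $(u,v)=(u,0)+(0,v)$ and scale by $n^{-1/2}$. The labels form a Hadamard matrix, with $\kappa=2^{-n/4}$. ∎

The dual form of Theorem 6 says that, after a small amount of mass is deleted, the two classes have exactly the same projections in all prescribed directions.

**Corollary 8** *Let $\mu$ be either distribution of Theorem 6, and let $mn/\varepsilon\le2^{cn}$. For any $w_1,\dots,w_m$, there is a function $a:\mathbb R^n\to[0,1]$ with $\int a\,d\mu\ge1-\varepsilon$ such that $a1_{\chi=1}\mu$ and $a1_{\chi=-1}\mu$ have the same image under each map $x\mapsto w_j^\top x$.*

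**Proof:** The hinge risk equals $\max_{0\le a\le1}\int a(1-\chi F)\,d\mu$. The functions $a$ form a weak-* compact convex set. Apply the minimax theorem, with $F$ ranging over the ridge sums with these directions and bounded $g_j$. Some $a$ makes the integral at least $1-\varepsilon$ for all such $F$. Since they form a vector space, $\int a\chi F\,d\mu=0$ for each of them. ∎

We now answer the question of [May96], in growing dimension and for all activations of Definition 2.1.

**Theorem 9** *For infinitely many $n$, there is a region $R\in\mathcal{LP}_2$ in $\mathbb R^n$ with the following properties. It is a union of $O(n)$ polyhedra, defined by $O(n)$ axis-parallel half-spaces with coefficients from a fixed finite set. Every ridge sum that is nonnegative on $R$ and negative outside $R$ has $2^{\Omega(n^{1/3})}$ units. This remains true if errors are allowed at distance less than $1/8$ from the boundary.*

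**Proof:** We use two published results. Put $s=t^3$ and $f(z)=\bigwedge_{g=1}^t\bigvee_{i=1}^{t^2}z_{g,i}$.

First, for an absolute $c_0>0$, there is a probability distribution $\mu\ge c_0^t2^{-s}$ on $\{0,1\}^s$ such that $(-1)^f\mu$ is orthogonal to all polynomials of degree less than $c_0t$. This is proved in [SW19, Section 5.1], following [RS10].

Second, for $\theta:\{0,1\}^s\to\mathbb R$, consider the matrix with rows $X\in\{0,1\}^{s\times q}$, columns $(\pi,\omega)\in\{1,\dots,q\}^s\times\{0,1\}^s$, and entries $\theta\big((X_{i,\pi_i}\oplus\omega_i)_i\big)$. It satisfies $\kappa=\max_S|\hat\theta(S)|\,q^{-|S|/2}$ [She11].

Take $\theta=c_0^{-t}2^s(-1)^f\mu$. For a sufficiently large constant $q$, the resulting matrix $M$ has $|M|\ge1$ and $\kappa(M)\le2^{-t}$.

Put $n=2qs$, and encode rows and columns by
$$u_{i,l,b}=X_{i,l}\oplus b,\qquad v_{i,l,b}=1[\pi_i=l,\ \omega_i=b].$$
Then $u+v\in\{0,1,2\}^n$. The coordinates split into $t$ groups $J_g$, one for each disjunction of $f$. The entry $M(u,v)$ is positive exactly when some group has no coordinate equal to 2. Define
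$$R=\bigcup_{g=1}^t\{x:x_i\le\tfrac32\text{ for all }i\in J_g\}\ \cup\ \bigcup_{i=1}^n\{x:\operatorname{dist}(x_i,\{0,1,2\})\ge\tfrac14\}.$$
This is a union of $t+4n$ polyhedra. The open cube of half-side $1/4$ about $u+v$ lies inside $R$ if $M(u,v)>0$, and outside $R$ otherwise.

To see that $R\in\mathcal{LP}_2$, note that the closed cubes of half-side $1/4$ about the points of $\{0,1,2\}^n$ are disjoint. By universal approximation [LLPS93], some sum of threshold units has the correct sign on all their interiors. This sum is bounded. Add a large multiple of $\sum_i1[\operatorname{dist}(x_i,\{0,1,2\})\ge\frac14]$.

Now let $F$ have the correct signs on the balls $B(u+v,1/8)$. Smooth it at radius $1/16$, add a small positive constant, and rescale its values. We obtain a smooth ridge sum $F_0$ with $\operatorname{sign}M(u,v)\cdot F_0\ge1$ on each $B(u+v,1/16)$.

Scale the space by $n^{-1/2}$ and apply Theorem 4 with $T=1$ and $\varepsilon=\frac12$. In either alternative, $MN>0$ on the rectangle. Lemma 1(i) gives $\operatorname{poly}(m,n)\ge2^t$. ∎

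For the square loss, a different argument handles real-valued units of order proportional to $n$. It adapts the partial derivative method of Nisan and Wigderson [NW97].

**Theorem 10** *Let $x$ be uniform on $[-1,1]^n$. Let $F$ be a sum of $m$ units of order $k$, each integrable on the cube. Then*
$$\mathbb E(F-\chi)^2\ge1-m\binom{n+k}{k}\Big(\frac78\Big)^n.$$
*For $k\le n/100$, the right side is at least $1-m2^{-n/10}$.*

**Proof:** We may assume $F\in L^2$. Define Lipschitz functions, zero outside $[-1,1]$, by
$$f_0(t)=\tfrac12\sin\pi t,\qquad f_1(t)=\sqrt3\,\Big(|t|-1+\frac{1+\cos\pi t}{2\pi}\Big).$$
Put
$$Y(t)=\begin{pmatrix}f_0&f_0'/\sqrt3\\ f_1&f_1'/\sqrt3\end{pmatrix},\qquad N=\mathbb E\big[F(x)\,Y(x_1)\otimes\cdots\otimes Y(x_n)\big].$$
Since $\operatorname{tr}Y(t)=\operatorname{sign}t$ almost everywhere on $[-1,1]$, we have $\operatorname{tr}N=\mathbb E\,F\chi$.

We first bound the rank of $N$. Its entry $(S,S')$ is $3^{-|S'|/2}\,\mathbb E[F\,\partial_{S'}f_S]$, where $f_S=\prod_{i\in S}f_1(x_i)\prod_{i\notin S}f_0(x_i)$. A linear combination of columns therefore has entries $\mathbb E[F\,P(\partial)f_S]$, for a multilinear polynomial $P$.

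Suppose $P$ vanishes on the row space of the matrix $A$ of a unit. Then the Fourier transform of $P(\partial)f_S$ vanishes on that space. So the measure $P(\partial)f_S\,dx$ has zero image under $A$, and the unit contributes nothing. This vanishing imposes at most $\binom{n+k}k$ linear conditions on $P$ for each unit. Hence $\operatorname{rank}N\le m\binom{n+k}k$.

Next consider the Gram matrix of the four entries of $Y$. The diagonal entries are odd functions and the other two are even, so the Gram matrix has two blocks. Their traces are
$$\frac54-\frac2\pi<0.62,\qquad\frac{\pi^2}{24}+3\Big(\frac13-\frac1{2\pi}-\frac2{\pi^3}+\frac3{8\pi^2}\Big)<0.86.$$
Its norm is thus at most $7/8$. Taking tensor powers, the Frobenius norm of $N$ satisfies $\|N\|_{\mathrm F}^2\le(7/8)^n\,\mathbb EF^2$.

Since $(\operatorname{tr}N)^2\le\operatorname{rank}N\cdot\|N\|_{\mathrm F}^2$, we obtain $|\mathbb E\,F\chi|\le\beta\|F\|_2$, where $\beta^2=m\binom{n+k}k(7/8)^n$. Therefore
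$$\mathbb E(F-\chi)^2\ge1-2\beta\|F\|_2+\|F\|_2^2\ge1-\beta^2.$$
For $k\le n/100$, use $\binom{n+k}k\le(101e)^{n/100}$. ∎

## 5 Favorable cases

The following constructions show the limits of the lower bounds. The last one uses the voting polynomials of [ABFR94].

**Proposition 11**

*(i) Two hidden layers of $n$ threshold units each, with an affine output, compute $\chi$ off the coordinate hyperplanes.*

*(ii) Ridge sums with $2^{n-1}$ units have arbitrarily small hinge and logistic risk for $\chi$, under either distribution of Theorem 6.*

*(iii) In Corollary 7, one unit computes the label exactly if $\delta\le2^{-n-2}$.*

*(iv) For fixed $\varepsilon>0$, some ridge sum with $2^{O(\sqrt n\log n)}$ units has the sign of $\chi$ on a fraction $1-\varepsilon$ of $[-1,1]^n$.*

**Proof:** For (i), the first layer tests the signs of the coordinates. The second compares the number $\nu$ of negative coordinates with $1,\dots,n$. An affine combination of these comparisons equals $(-1)^\nu$.

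For (ii), polarization writes $x_1\cdots x_n$ as a combination of $2^{n-1}$ powers of linear forms. Take a large multiple of it.

For (iii), rounding $\sum_i2^{i-1}x_i$ recovers all the bits.

For (iv), Jackson's theorem gives a polynomial $p$ of degree $n^{O(1)}$ with $|p(t)-1[t<0]|\le1/(4n)$ for $\varepsilon/(2n)\le|t|\le1$. With probability at least $1-\varepsilon$, the sum $S=\sum_ip(x_i)$ is within $1/4$ of $\nu$, and $\nu$ lies in a fixed interval of $d=O(\sqrt n)$ integers.

Let $Q$ have simple roots at the half-integers between these integers. With the appropriate overall sign, $Q(S)$ has sign $(-1)^\nu$ on this event. Expanding $Q(S)$ gives $n^{O(d)}$ polynomials of degree $n^{O(1)}$, each in at most $d$ variables. Each of them is a sum of $n^{O(d)}$ ridge polynomials [Pin15]. ∎

Thus $2^{\Theta(n)}$ is the right order for reducing the hinge or logistic risk by a constant. Part (iv)'s networks are correct on 99% of the cube when $\varepsilon=0.01$. Yet for large $n$, Theorem 6 shows that no network of their size reduces any convex loss by more than an exponentially small fraction.

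## 6 Open questions

By Proposition 11(iv), convexity cannot be removed from Theorem 6. We have not proved a superpolynomial lower bound for a constant probability of error under uniform or Gaussian inputs. The analogous question for low-rank matrices is tied to circuit complexity [KMS20].

For real-valued units of order $k\ge2$, we treat only the square loss. Extending Theorem 6 to them by our method would require a version of Lemma 3 with convex bodies in place of intervals.

Finally, Theorem 9 uses growing dimension. It does not determine the size required by the planar examples mentioned in [May96].
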